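# Self-Trapping in Behavioral Tokenization When the Tokens Do Not Divide the Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

The maxi-mix-mini-com objective learns $K$ behavioral tokens by rewarding the entropy of a mixture policy and penalizing the entropy of its components. The first term is meant to keep the agent exploring. We ask whether the optimal agent does occupy its environment, and show that the answer depends on whether $K$ divides the number of actions $N$. If it does, or if $K\ge N$, the agent spreads over an empty square room. Otherwise the agent traps itself: its distance from the center has exponential tails, uniformly in the size of the room and in the discount factor, for every positive strength of the penalty. In the four-action grid-world, one, two or four tokens explore and three do not. For three tokens we find the limiting occupancy in closed form. We then extend the dichotomy to arbitrary layouts and symmetric move sets at long horizons, where failure of divisibility confines the agent to a set of lower dimension.

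## 1 Introduction

Behavioral tokenization (Anonymous, 2027) builds a small vocabulary of one-step policies without task rewards. The agent acts through a mixture of $K$ components. It is paid for the entropy of the mixture and charged for the entropy of the components. The payment comes from the maximum occupancy principle (MOP), whose agents have been observed to fill physical space (Ramírez-Ruiz et al., 2024). We study the question this leaves open: *does the agent still fill space once its actions are tokenized?*

Previous work suggests that it should. With at least as many tokens as actions, the objective reduces to MOP. With fewer tokens, the exploratory side of the objective has been measured by cumulative mixture entropy (Anonymous, 2027), which does not say where the agent goes. Entropy-maximizing walks are known to localize, but only in the presence of defects, and they still fill the largest defect-free region (Burda et al., 2009).

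Here, we show that tokenization causes a much stronger localization that needs no defects. Three tokens cannot share four actions equally. Two actions must share a token, and each of them is then used less often. The agent must accept this bias, but it can choose the direction at no cost. It points the bias away from the walls, at full strength, however distant they are.

We first show that, without divisibility, the optimal mixture is bounded away from uniform at every state (Sec. 2). We then prove that in symmetric rooms divisibility decides between spreading and confinement to a bounded number of cells, at every discount factor (Sec. 3). Finally, we remove the symmetry of the room and prove a drop in the dimension of the occupied set at long horizons (Sec. 4).

## 2 Optimal Mixtures Under the Maxi-Mix-Mini-Com Objective

Consider a finite MDP with discount $0<\gamma<1$, and fix $0<\alpha<1$. A token bank consists of components $\pi_k(\cdot|s)$ and weights $w_k(s)$ for $k=1,\dots,K$, with mixture $\pi_m=\sum_kw_k\pi_k$. The immediate reward and the optimal value are

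$$R=\mathcal H(\pi_m)-\alpha\sum_kw_k\mathcal H(\pi_k),\qquad V(s)=\Lambda(q):=\max_{\pi,w}\Big(R+\sum_a\pi_m(a)\,q_a\Big), \tag{1}$$

where $q_a=\gamma\,\mathbb E[V(s')\mid s,a]$. There are $N$ actions, and an unavailable action has $q_a=-\infty$ and probability zero. A bank is *optimal* if it attains the maximum at every state. Our results hold for every optimal bank.

**Lemma 1.** *For a set $B$ of actions let $F_B=\sum_{a\in B}e^{q_a/(1-\alpha)}$. Then*

$$\Lambda(q)=\log\max_{\mathcal P}\sum_{B\in\mathcal P}F_B^{1-\alpha}, \tag{2}$$

*where $\mathcal P$ ranges over partitions of the available actions into at most $K$ blocks. Every optimal mixture $p$ satisfies, for some maximizing partition,*

$$p_a=e^{q_a/(1-\alpha)}\,F_B^{-\alpha}\,e^{-\Lambda(q)}\qquad(a\in B\in\mathcal P). \tag{3}$$

*Proof.* See Appendix A.2.

Call $K$ **balanced** if $K$ divides $N$ or $K\ge N$, and **unbalanced** otherwise. Let $R^*=\Lambda(0)$ be the largest immediate reward. At $q=0$, strict concavity of $x^{1-\alpha}$ makes the block sizes as equal as possible. For balanced $K$, the only mixture that earns $R^*$ is therefore uniform.

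For unbalanced $K$, write $N=Km+j$ with $0<j<K$, and put

$$p_+=m^{-\alpha}e^{-R^*},\qquad p_-=(m+1)^{-\alpha}e^{-R^*}.$$

The mixtures that earn $R^*$ are exactly those that give probability $p_+$ to some $m(K-j)$ actions and $p_-$ to the rest. We call them *tilted*. Note that $p_-<1/N<p_+$. No continuation value can remove the tilt.

**Theorem 1.** *Let $K$ be unbalanced. For every $q$, every optimal mixture satisfies $\max_ap_a\ge p_+$ or $\min_ap_a\le p_-$. In particular,*

$$\max_ap_a-\min_ap_a\ge\kappa:=\min\{p_+-1/N,\ 1/N-p_-\}>0 .$$

*Proof.* See Appendix A.2.

## 3 Occupancy in Symmetric Rooms

Let $\mathbb L$ be $\mathbb Z^d$ or $(\mathbb Z+\frac12)^d$. A *move set* is a finite set $\mathcal A=-\mathcal A\subset\mathbb Z^d$ of size $N$ that contains the unit vectors $\pm e_i$. A *layout* is a finite set $\mathcal S\subset\mathbb L$ of at least two cells, connected by moves. Move $a$ leads from $s$ to $s+a$ and is available when $s+a\in\mathcal S$. A cell is *interior* if all moves are available there, and a *boundary* cell otherwise.

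By Eq. 3, an optimal agent uses every available move with positive probability. It therefore has a unique stationary distribution $\nu$, which gives the long-run fraction of time spent in each cell. Throughout, $|\cdot|$ is the Euclidean norm on vectors. The positive constants $c,C,\delta$ depend only on $\mathcal A,K,\alpha$, and $c,C$ may change from line to line.

A *room* is a layout $D\cap\mathbb L$, where $D$ is convex and invariant under permutations and sign changes of the coordinates. Cubes and balls are examples. A move set is *local* if it consists of all vectors in $\{-1,0,1\}^d$ with at most a prescribed number of nonzero entries, with or without the zero move. In the plane these are the usual grid-worlds with 4, 5, 8 or 9 actions.

**Theorem 2.** *Let the move set be local.*

*(a) If $K$ is unbalanced, then in every room and for every $\gamma\in(0,1)$,*
$$\sum_s\nu(s)\,e^{c|s|}\le C .$$

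*(b) If $K$ is balanced, fix $\gamma$ and let $\nu_n$ be the occupancy of the cube $[-n,n]^d\cap\mathbb L$. Then $\nu_n(E_n)\to0$ for all sets $E_n$ of $o(n^d)$ cells.*

*Proof.* See Appendix A.4.

With unbalanced $K$, a bounded number of cells thus accounts for 99% of the agent's time, however large the room. With nine actions this happens for $K=2,4,5,6,7,8$. With four actions it happens for $K=3$, the low-capacity case displayed by Anonymous (2027, Fig. 2b). In that case the trap is explicit.

**Corollary 1.** *Let $\mathcal A=\{\pm e_1,\pm e_2\}$, $K=3$ and $\mathcal S=[-n,n]^2\cap(\mathbb Z+\frac12)^2$. At every interior cell the maximizing partition is unique: each of the two moves toward a coordinate axis has its own token, and the two outward moves share the third. For every fixed $\gamma$, as $n\to\infty$,*

$$\nu_n(x,y)\longrightarrow\tfrac14\,(1-2^{-\alpha})^2\;2^{-\alpha(|x|+|y|-1)}\quad\text{in total variation.}$$

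*Proof.* See Appendix A.4.

**Does mixture entropy reveal the trap?** It barely changes. At $\alpha=\frac12$, the limiting mixture in Corollary 1 has 98.9% of the maximal entropy $\log4$. Yet the agent's mean distance from the four central cells is only $2/(2^\alpha-1)\approx4.8$ steps.

**Does a larger entropy bonus release the agent?** When tokens are fine-tuned, $R$ is multiplied by a temperature and added to a task reward. Theorem 2(a) holds with the same constants for every concave state reward that has the symmetries of the room (see the remark in Appendix A.4). For such rewards, the agent stays trapped at every temperature.

## 4 Occupancy in Arbitrary Layouts

We now allow any move set and any layout, including obstacles, corridors and several rooms. Call the ball $B(z,r)=\{s\in\mathbb L:|s-z|<r\}$, with $z\in\mathbb L$, *clear* if it consists of interior cells. Let $\rho$ be the largest integer radius of a clear ball, and assume $\rho\ge1$.

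**Theorem 3.** *Let the move set and the layout be arbitrary.*

*(a) If $K$ is unbalanced, put $\ell=\min\{\rho,\log\frac1{1-\gamma}\}$. There is a set $E\subset\mathcal S$ with*
$$\nu(E)\ge1-\frac1{|\mathcal S|},\qquad |E|\le C\,|\mathcal S|\Big(\frac{\log|\mathcal S|}{\ell}\Big)^{\delta}.$$

*(b) If $K$ is balanced and $1-\gamma\le1/(\rho^2|\mathcal S|)$, then every $E\subset\mathcal S$ satisfies*
$$\nu(E)\le C\,\big(|E|/\rho^d\big)^{1/(d+1)} .$$

*Proof.* See Appendix A.5.

**How much of a floor plan is occupied?** Draw a fixed floor plan at resolution $n$, so that $|\mathcal S|\asymp n^d$ and $\rho\asymp n$, and take $\gamma$ close enough to 1. With balanced $K$, order $n^d$ cells are needed to account for half of the agent's time. With unbalanced $K$, almost all of its time is spent on $O(n^{d-\delta}\log^\delta n)$ cells.

## 5 Discussion and Conclusion

Exploration under the maxi-mix-mini-com objective is not monotone in the number of tokens. A remainder in the division of $N$ by $K$ turns arbitrarily small differences in value into a drift of fixed size, and the agent uses that drift to stay in place. Action entropy is therefore an unreliable measure of exploration for this objective. In the settings above, a divisor of $N$ is the only choice of $K<N$ that avoids the effect.

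**Limitations:** The results concern exact global optima in tabular worlds without terminal states. Far from the walls, the trap has only an exponentially small advantage in value. We make no claim about approximately optimal banks, or about the bank that policy iteration reaches from a given initialization. The constants depend on $\alpha$, and the trap in Corollary 1 has width of order $1/\alpha$. Theorem 3(a) gives a vanishing occupied fraction only when $\rho\gg\log|\mathcal S|$ and the horizon is superpolynomial in $|\mathcal S|$. Its exponent $\delta$ is small, and we do not claim that it is sharp.

## A Appendix

### A.1 Related Work

**Tokenization and entropy-maximizing partitions:** Anonymous (2027) introduce Eq. 1, solve it for $K\ge N$, and prove that their iteration improves the value monotonically. Lemma 1 combines their mutual-information form of $R$ (their Eq. 45; compare also their Eq. 29) with the known optimality of hard clusters (Geiger & Amjad, 2016). We regard it as a preliminary. Cicalese et al. (2017) show that finding the maximum-entropy partition of a fixed distribution is strongly NP-hard, and they approximate it. These works do not study the resulting state occupancy.

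**Entropy-maximizing walks:** With deterministic moves and $\gamma\to1$, MOP becomes the maximal entropy random walk. Burda et al. (2009) use a Lifshitz argument to show that it concentrates on the largest defect-free ball. Theorem 3(b) shows that neither that walk nor any balanced tokenization can concentrate on a set of smaller order. Theorem 2(a) goes below this scale, down to a bounded number of cells.

**Controlled walks:** A controller with limited influence can concentrate a walk near a chosen target (Azar et al., 1996; Gurel-Gurevich et al., 2013). There, concentration is the goal and the permitted influence is given. Here there is no target, and the bias is produced by an objective designed for exploration.

**Borrowed techniques:** Lemma 3 is the standard drift argument (Hajek, 1982). Lemma 4 is a discrete moving-plane argument in the manner of Gidas et al. (1979). The proof of Theorem 3 uses a discrete analogue of Tanaka's formula, the usual box count for porous sets, and the entropy bound of Donsker & Varadhan (1975).

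### A.2 The One-Step Problem

**Proof of Lemma 1.** Let $\bar R(p)$ be the largest reward among banks with mixture $p$. We have $R=(1-\alpha)\mathcal H(p)+\alpha I$, where $I$ is the mutual information between action and token. For fixed $p$, $I$ is convex in the conditional law of the token given the action. It is therefore maximized by a deterministic assignment, and

$$\bar R(p)=(1-\alpha)\mathcal H(p)+\alpha\max_{\mathcal P}\mathcal H\big((p(B))_{B\in\mathcal P}\big). \tag{4}$$

For a fixed partition, put $w_B=p(B)$ and $\pi_B=p(\cdot|B)$. The objective in Eq. 1 becomes

$$\mathcal H(w)+\sum_Bw_B\big[(1-\alpha)\mathcal H(\pi_B)+\pi_B\cdot q\big].$$

By Gibbs' inequality, applied to each $\pi_B$ and then to $w$, its unique maximizer is $\pi_B(a)=e^{q_a/(1-\alpha)}/F_B$ and $w_B\propto F_B^{1-\alpha}$. Maximizing over partitions gives Eqs. 2 and 3. □

We record two consequences.

**(P1)** By Eq. 2, $\Lambda$ is symmetric and commutes with adding a constant. It is strictly increasing in each coordinate, including from $-\infty$.

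**(P2)** If $q_a>q_{a'}$, then every optimal mixture has $p_a\ge p_{a'}$. Otherwise, exchanging the two probabilities would preserve $\bar R$ and increase $p\cdot q$.

**Proof of Theorem 1.** Suppose that $p_-<p_a<p_+$ for all $a$, so in particular all actions are available. The polytope of probability vectors in $[p_-,p_+]^N$ is an affine copy of $\{x\in[0,1]^N:\sum_ax_a=m(K-j)\}$. Its vertices are therefore the tilted mixtures. Hence some tilted $p'$ has $p'\cdot q\ge p\cdot q$. Since $p$ is not tilted, $\bar R(p)<R^*=\bar R(p')$, and $p$ is not optimal. The last claim follows from $\min_ap_a\le1/N\le\max_ap_a$. □

### A.3 Basic Estimates in Grid-Worlds

Put $\varepsilon=1-\gamma$ and set $V=-\infty$ outside $\mathcal S$. Let $p_s$ be the optimal mixture at $s$ and $P$ the resulting transition operator. Cells one move apart are called neighbors.

**Lemma 2.** *Neighbors satisfy $|V(s)-V(s')|\le\log N$. Every available move has probability at least $\eta=N^{-2-2/(1-\alpha)}$.*

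*Proof.* We have $0\le V\le\varepsilon^{-1}\log N$ and $V(s)\ge\gamma V(s')$, so $V(s')-V(s)\le\log N$. In Eq. 3, shift $q$ so that its maximum is 0. Then $q_a\ge-2\log N$ for available $a$, while $F_B\le N$ and $e^{\Lambda(q)}\le N$. □

Define the *loss* $\varphi(s)=R^*-R(s)\ge0$ of the optimal bank and the *deficit* $u=R^*/\varepsilon-V$. Then

$$u=\varphi+\gamma Pu. \tag{5}$$

By (P1), $\varphi\ge c$ at boundary cells. These are reachable from every cell, so $0<u\le R^*/\varepsilon$. Averaging Eq. 5 against $\nu$, and using Lemma 2 along paths, gives

$$\sum_s\nu(s)\varphi(s)\le\varepsilon\max u,\qquad\max u\le\min u+|\mathcal S|\log N. \tag{6}$$

For any policy that earns $R^*$ at each step before a stopping time $\tau$, optimality of $V$ gives

$$u(s_0)\le\mathbb E[\gamma^\tau u(s_\tau)]. \tag{7}$$

In particular,

$$u(s)\le\gamma^tR^*/\varepsilon\quad\text{if every boundary cell is at least $t$ moves from $s$.} \tag{8}$$

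**Lemma 3.** *Consider a Markov chain with steps in $\mathcal A$, transition operator $P'$ and mean step $b(s)$. Suppose that $(s-z)\cdot b(s)\le-c_1|s-z|$ whenever $|s-z|\ge C_1$. There are $\theta\in(0,1]$ and $C_2$, depending only on $c_1,C_1,\mathcal A$, with the following property. The function $f(s)=e^{\theta|s-z|}$ has mean at most $C_2$ at all times for the chain started at $z$, and also under any finitely supported stationary distribution.*

*Proof.* We have $|x+a|\le|x|+x\cdot a/|x|+|a|^2/(2|x|)$. Outside a bounded ball, the increment of $|s-z|$ therefore has mean at most $-c_1/2$. The increments are bounded, and $e^y\le1+y+y^2$ for $|y|\le1$. For small $\theta$ it follows that $P'f\le(1-\theta c_1/4)f+C'$ everywhere, for a constant $C'$. Iterate this inequality, or average it against the stationary distribution. □

### A.4 Symmetric Rooms

Call the vectors $\pm e_i$ and $\pm e_i\pm e_{i'}$, with $i\ne i'$, *roots*. For a root $v$, the reflection $\sigma_v$ in $v^\perp$ preserves $\mathcal A$, $\mathcal S$ and hence $V$. It moves each point of $\mathbb L$ or $\mathbb Z^d$ by an integer multiple of $v$.

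Write $x\prec y$ if $y-x$ is an integer multiple of a root $v$ and $|x|<|y|$. Then $x$ lies strictly between $y$ and $\sigma_vy$, so $y\in\mathcal S$ implies $x\in\mathcal S$.

**Lemma 4.** *In a room with a local move set, $x\prec y\in\mathcal S$ implies $V(x)>V(y)$.*

*Proof.* Suppose that $\Delta=\max\{V(y)-V(x):x\prec y\in\mathcal S\}\ge0$. Among the maximizing pairs, choose one with $|y-x|$ largest, and write $y=x+tv$ with an integer $t\ge1$. The reflection $\sigma(x+a)=y+\sigma_va$ exchanges $x$ with $y$, and $x+\mathcal A$ with $y+\mathcal A$. Match these two sets by matching common points to themselves and every other $z\in x+\mathcal A$ to $\sigma z$.

We claim that $V(\sigma z)\le V(z)+\Delta$ for each such $z$. If $z=y$, this follows from $V(x)=V(y)-\Delta$. Now let $z\ne y$ and put $a=z-x$. If $|z-y|\le|a|$, then $z-y$ is a nonzero integer vector on the segment from $a$ to $\sigma_va$. It then belongs to $\mathcal A$, which contradicts $z\notin y+\mathcal A$. So $z$ lies strictly on the same side of the mirror as $x$, and hence as the origin. Thus $z\prec\sigma z$, which proves the claim.

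By Eq. 1 and (P1), $\Delta\le\gamma\Delta$, so $\Delta=0$. Strict monotonicity of $\Lambda$ now forces $V(\sigma z)=V(z)$ for all these pairs.

Since $x$ lies strictly between $y$ and $\sigma_vy$, we have $x-v\in\mathcal S$. It follows that some unit move $a$ satisfies $a\cdot v=-1$ and $z=x+a\in\mathcal S$. This is clear when $|v|=1$. Otherwise write $v=e+e'$ with $e,e'$ signed coordinate vectors. If $|x-e|\le|x|$, take $a=-e$. If not, then $x-e'\prec x-v$, and we take $a=-e'$.

The vector $z-y=a-tv$ has a coordinate of modulus at least 2, so $z\ne y$ and $z\notin y+\mathcal A$. Therefore $z\prec\sigma z$ and $V(\sigma z)=V(z)>-\infty$. This is a maximizing pair with $|\sigma z-z|>|y-x|$, a contradiction. □

**Proof of Theorem 2(a).** Fix $s$, and let $p=p_s$ and $b=\sum_ap_aa$. By Lemma 4 and (P2),

$$s+a\prec s+a'\quad\Longrightarrow\quad p_a\ge p_{a'}. \tag{9}$$

Hence, for a root $v$ with $s\cdot v>0$, every term is nonpositive in

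$$b\cdot v=\sum_{a:\,a\cdot v>0}(p_a-p_{\sigma_va})\,(a\cdot v). \tag{10}$$

In particular, $(s\cdot v)(b\cdot v)\le0$ for all roots.

Suppose that $\|s\|_\infty\ge3$. Choose coordinates so that $s_1=\|s\|_\infty$ and all $s_i\ge0$, and let $v\in\{e_1,e_1+e_2,\dots,e_1+e_d\}$. Then $s\cdot v\ge s_1$, and $(s+a)\cdot v>0$ for every move $a$. By Eq. 9, $p$ is monotone along each line parallel to $v$. The two extreme moves on such a line are mirror images under $\sigma_v$. Eq. 10 therefore gives

$$|p_a-p_{a'}|\le-b\cdot v\qquad\text{whenever }a-a'\in\mathbb Zv .$$

Steps along these $d$ directions connect $\mathcal A$. Indeed, if $a_i\ne0$ for some $i\ge2$, first set $a_1$ to zero and then subtract $a_i(e_1+e_i)$. Both steps stay in $\mathcal A$, and together they clear coordinate $i$. Repeating this leads to the line $\mathbb Ze_1$.

So the most and least likely moves are joined by fewer than $N$ such steps. By Theorem 1, one of the $d$ roots has $-b\cdot v\ge\kappa/N$. The sum of $vv^{\top}$ over all roots is $(4d-2)$ times the identity, so

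$$(4d-2)\,s\cdot b=\sum_v(s\cdot v)(b\cdot v)\le-\frac{\kappa}{N}\|s\|_\infty .$$

Lemma 3 with $z=0$ completes the proof. □

**Remark.** Add a concave state reward $g$ that is invariant under permutations and sign changes of the coordinates. Then $V(s)=g(s)+\Lambda(q)$, and $g(y)\le g(x)$ whenever $x\prec y$. The proof of Lemma 4 is unchanged. The proof of Theorem 2(a) uses nothing else about $V$, so its constants are also unchanged.

**Proof of Theorem 2(b).** We first bound the mass near the walls. For $x>0$, let $J(x)=\sum_{s:\,s_1=x}\nu_n(s)\,p_s\{a:a_1=-1\}$ be the inward flow from layer $x$. By stationarity, $J(x+1)$ equals the outward flow from layer $x$. This is at most $J(x)$, by Eq. 10 with $v=e_1$, whose derivation holds for every $K$.

Since $\sum_xJ(x)\le1$, we get $J(x)\le1/x$. Lemma 2 then gives $\nu_n\{s_1=x\}\le1/(\eta x)$. The same holds for each coordinate and sign. For fixed $0<\zeta<\frac14$, therefore,

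$$\nu_n\{\|s\|_\infty>(1-2\zeta)n\}\le C\zeta+o(1).$$

Where $\|s\|_\infty\le(1-\zeta)n$, Eq. 8 shows that $q$ is within $O(\gamma^{\zeta n})$ of a constant vector. There are finitely many partitions, so for large $n$ each maximizing partition is also maximizing at $q=0$. Since $K$ is balanced, Eq. 3 puts $p_s$ within $O(\gamma^{\zeta n})$ of uniform.

Start at a cell with $\|s\|_\infty\le(1-2\zeta)n$, and couple the agent with the uniform walk on $\mathbb L$ for $t=\lceil\zeta^3n^2\rceil$ steps. By Kolmogorov's inequality, that walk moves farther than $\zeta n$ in some coordinate with probability at most $C\zeta+o(1)$. The coupling fails before this happens with probability $O(t\gamma^{\zeta n})=o(1)$.

A symmetric, irreducible, finite-range walk on $\mathbb Z^d$ is at any given point at time $t$ with probability at most $Ct^{-d/2}$ (Lawler & Limic, 2010, Ch. 2). Using $\nu_n=\nu_nP^t$, we obtain

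$$\nu_n(E_n)\le C\zeta+C|E_n|\,t^{-d/2}+o(1).$$

Let $n\to\infty$ and then $\zeta\to0$. □

**Proof of Corollary 1.** An inward move from $s$ leads either to a cell $s'\prec s$ or to a mirror image of $s$. By Lemma 4, both inward moves have strictly larger $q$ than both outward moves.

Splitting a block increases the sum in Eq. 2, so a maximizing partition merges exactly two actions. Let $f$ and $f'$ be their values of $e^{q_a/(1-\alpha)}$. Merging them lowers the sum by $f^{1-\alpha}+f'^{\,1-\alpha}-(f+f')^{1-\alpha}$, which is strictly increasing in each argument. The merged pair is therefore the outward pair.

By Eqs. 3 and 8, at each fixed cell the inward probabilities tend to $p_+$ and the outward probabilities tend to $2^{-\alpha}p_+$. The limiting chain is irreducible and satisfies detailed balance with the stated distribution, which is thus its only stationary distribution. By Theorem 2(a), the $\nu_n$ are tight. Each subsequential limit is stationary for the limiting chain, which proves the convergence. □

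### A.5 Arbitrary Layouts

#### A.5.1 Proof of Theorem 3(a)

We may assume that $\ell$ exceeds a large constant times $\log|\mathcal S|$, since otherwise $E=\mathcal S$ works. In particular, $\gamma\ge\frac12$. Extend $\nu$ by zero to $\mathbb L$ and put

$$E=\{s:\nu(s)\ge|\mathcal S|^{-2}\}.$$

Then $\nu(E)\ge1-1/|\mathcal S|$. We show that $E$ has holes at every location and over a wide range of scales.

**Step 1: a trap can be built anywhere at no cost.** Fix $z\in\mathbb L$. At each $s\in\mathbb L$, use a tilted mixture that puts $p_+$ on the moves with the smallest values of $(s-z)\cdot a$.

These $N$ values sum to zero. In increasing order, their partial sums form a convex sequence whose first and $(N-1)$th terms both equal $-\max_a(s-z)\cdot a$. The mean step therefore satisfies

$$(s-z)\cdot b(s)\le-(p_+-p_-)\|s-z\|_\infty .$$

Start this chain at $z$, and let $\tau$ be its exit time from $B(z,r)$, where $1\le r\le\ell$. Lemma 3 and a union bound give $\Pr(\tau\le t)\le Cte^{-\theta r}$. So $\tau>ce^{\theta r}$ with probability at least $\frac12$. Since $\varepsilon e^{\theta r}\le1$, it follows that $\mathbb E\gamma^\tau\le1-c\varepsilon e^{\theta r}$.

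If the ball is clear, this policy is feasible and earns $R^*$ until time $\tau$. By Eq. 7, some cell $y$ one move from the ball satisfies

$$u(z)\le(1-c\varepsilon e^{\theta r})\,u(y). \tag{11}$$

**Step 2: boundary cells are rarely visited.** Apply Eq. 11 to a clear ball of radius $\ell$. With the second inequality in Eq. 6, it gives $c\varepsilon e^{\theta\ell}\max u\le|\mathcal S|\log N$. The first inequality in Eq. 6 then gives

$$\nu(s)\le C|\mathcal S|e^{-\theta\ell}\qquad\text{at every boundary cell.} \tag{12}$$

**Step 3: cells where $u$ is steep are rarely visited.** Fix neighbors $s,s'$ with $u(s')>u(s)$, and put $f=(u(s)-u)^+$. Eq. 5 gives $Pu\le u/\gamma$. By Jensen's inequality, every cell $x$ satisfies

$$Pf(x)\ge\big(u(s)-u(x)/\gamma\big)^+\ge\big(\gamma u(s)-u(x)\big)^+\ge f(x)-\varepsilon u(s).$$

At $x=s$, use $f(s)=0$ and the identity $f=u(s)-u+(u-u(s))^+$ to get

$$Pf(s)-f(s)\ge-2\varepsilon u(s)+\eta\,\big(u(s')-u(s)\big).$$

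Since $Pf-f$ has mean zero under $\nu$,

$$\nu(s)\log\frac{u(s')}{u(s)}\le\nu(s)\,\frac{u(s')-u(s)}{u(s)}\le\frac{2\varepsilon}{\eta}. \tag{13}$$

**Step 4: every ball contains a hole.** We claim that each ball $B(z,r)$ with $1\le r\le\ell$ contains a point $s$ with

$$\nu(s)\le C|\mathcal S|e^{-\theta r}.$$

If the ball is not clear, take a boundary cell or a point outside $\mathcal S$. If it is clear, Eq. 11 gives $\log(u(y)/u(z))\ge c\varepsilon e^{\theta r}$. Join $z$ to $y$ by at most $Cr$ moves, each starting in the ball. Along one of them, $\log u$ increases by at least $c\varepsilon e^{\theta r}/r$. Eq. 13 and $r\le|\mathcal S|$ prove the claim.

Neighbors satisfy $\nu(x')\ge\eta\,\nu(x)$, by stationarity. A shortest path of unit steps from a cell $x$ to $s$ either stays in $\mathcal S$ or reaches a boundary cell before leaving it. By the claim in the first case and Eq. 12 in the second,

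$$\nu(x)\le C|\mathcal S|\,\eta^{-\|x-s\|_1}e^{-\theta r}.$$

Put $c_2=\theta/(2\log(1/\eta))$, and let $r_0\ge1$ be a sufficiently large constant times $\log|\mathcal S|$. For $r_0\le r\le\ell$, no point within $\ell_1$-distance $c_2r$ of $s$ belongs to $E$.

The same argument applies with $r=\ell$ to any $s\notin\mathcal S$. So the $\ell_1$-ball of radius $c_2\ell$ around each point of $E$ lies in $\mathcal S$.

**Step 5: counting.** Fix an integer $M\ge4d/c_2$, and partition $\mathbb L$ into nested cubes whose sides are powers of $M$. A cube of side $L\in[4r_0,\ell]$ contains a ball of radius $L/4$. By Step 4, one of its $M^d$ subcubes misses $E$.

There are at least $\log_M(\ell/(4r_0))-1$ such scales. A cube of the largest scale therefore contains at most $C\ell^d(r_0/\ell)^\delta$ points of $E$, where $\delta=-\log_M(1-M^{-d})$.

Choose one point of $E$ in each largest cube that meets $E$. These cubes have side at least $\ell/M$. The $\ell_1$-balls of radius $c_2\ell$ around the chosen points thus have bounded overlap, and they lie in $\mathcal S$. Hence there are at most $C|\mathcal S|/\ell^d$ such cubes, and $|E|\le C|\mathcal S|(r_0/\ell)^\delta$. □

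#### A.5.2 Proof of Theorem 3(b)

Replace $K$ by $\min\{K,N\}$, which does not change Eqs. 2–4. Then $K$ divides $N$, and $R^*=(1-\alpha)\log N+\alpha\log K$. Write $Uf(s)=\frac1N\sum_af(s+a)$.

In Eq. 2, use a partition of $\mathcal A$ into equal blocks, with the unavailable moves deleted. The power mean inequality gives

$$\Lambda(q)\ge R^*+\log\frac1N\sum_ae^{q_a}.$$

Hence $\psi=e^{-u}$, extended by zero, satisfies $U\psi\le e^{-\varepsilon\min u}\psi$ on $\mathcal S$. Since $\psi>0$ there, the restriction of $U$ to $\mathcal S$, a nonnegative symmetric matrix, has spectral radius at most $e^{-\varepsilon\min u}$.

For a clear ball $B(z,\rho)$, the function $(\rho-|s-z|)^+$ has Rayleigh quotient at least $1-C/\rho^2$. Also $\varepsilon\min u\le R^*$, so $\varepsilon\min u\le C/\rho^2$. By Eq. 6 and the assumption on $\gamma$,

$$\sum_s\nu(s)\varphi(s)\le C/\rho^2 .$$

Let $D(s)=\log N-\mathcal H(p_s)$. Eq. 4 gives $\varphi\ge(1-\alpha)D$. Put $f=\sqrt\nu$, extended by zero. Gibbs' inequality gives $D\ge P\log f-\log Uf$ on $\mathcal S$. By stationarity and $\log x\ge1-1/x$,

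$$\frac{C}{\rho^2}\ge\sum_{\mathcal S}\nu D\ge\sum_{\mathcal S}\nu\log\frac f{Uf}\ge1-\langle f,Uf\rangle=\frac1{2N}\sum_{s\in\mathbb L}\sum_a\big(f(s+a)-f(s)\big)^2 .$$

By Cauchy–Schwarz, $\sum_s|\nu(s+e_i)-\nu(s)|\le C/\rho$ for each $i$. Averaging $\nu$ over translations by $\{0,\dots,L-1\}^d$ therefore changes it by at most $CL/\rho$ in total variation. The average gives mass at most $L^{-d}$ to each point. Thus

$$\nu(E)\le CL/\rho+|E|/L^d .$$

For nonempty $E$, take $L=\lceil(\rho|E|)^{1/(d+1)}\rceil$. □
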